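# Rotated but Safe: Exact Enlargement Factors for Oriented 2D and 3D Object Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a predicted bounding box must be enlarged to cover the ground truth when the Intersection-over-Union of the two is at least $\alpha$. For axis-aligned rectangles, Schuster, Seferis, Burton and Cheng proved that the minimum factor is $(2-\alpha)/\alpha$. We remove the alignment assumption and determine the minimum factor in two and three dimensions, for every $\alpha$. For oriented rectangles and upright 3D boxes it equals $(1+(1-\alpha)\sqrt{1+2\alpha})/\alpha$. For freely rotated 3D boxes it is the value of an explicit maximization in three variables, which reduces to a cubic equation when $\alpha\ge 1/2$. At $\alpha=1/2$, the aligned factor $3$ thus becomes $2+\sqrt2$ in the plane and about $3.949$ in space. Finally, we find the minimum factor for an arbitrary convex ground truth in every dimension.

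## 1 Introduction

An automated vehicle plans its motion around the boxes reported by its object detector. If part of an obstacle lies outside the reported box, the planner may drive through it. Detectors, however, are usually assessed by the Intersection-over-Union (IoU) of prediction and ground truth, and a high IoU does not imply coverage.

Schuster et al. [1] connected the two notions. If two *axis-aligned* rectangles have IoU at least $\alpha$, then enlarging the prediction about its center by $(2-\alpha)/\alpha$ covers the ground truth, and this factor is optimal. Bird's-eye-view and 3D detectors also estimate an orientation, so their boxes are generally not aligned with the ground truth. The extension to 3D detection is listed as a research direction in [1].

In this paper, we derive the *minimum enlargement factor for arbitrarily oriented boxes* in two and three dimensions. For every $\alpha<1$ the aligned factor turns out to be insufficient, even under arbitrarily small orientation errors. The proof in [1] uses the fact that two aligned boxes intersect in a box, whereas two rotated boxes in space can intersect in a polytope with twelve facets. We avoid classifying these polytopes by proving, with a mixed-area argument, that the worst case is always a shear.

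We then allow the ground truth to be any convex body and again obtain the exact factor. This covers the situation in which the IoU is measured against the convex outline of an object.

Section 2 discusses related work, and Section 3 recalls safe post-processing. Section 4 contains the main results. Section 5 transfers them to planners with a buffer, Section 6 compares the factors numerically, and Section 7 concludes. The longer proofs of lemmas are in the appendix.

## 2 Related Work

One line of work calibrates the enlargement from data. Cheng, Schuster and Burton [2] measure the factor on a training set, and conformal methods [6,7] give margins that achieve coverage with a prescribed probability. These guarantees depend on the relation between calibration data and operational data. For 3D detection, Cheng [3] derives a conservative buffer from tolerances on the individual box parameters, and Liao et al. [4,5] design coverage-oriented metrics and loss functions. These results do not determine the enlargement required by an IoU threshold.

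In convex geometry, the volume of the symmetric difference is known to control containment; see Groemer [9]. Böröczky and Henk [8, Lemma 5.1] show that if convex bodies $K,Q\subset\mathbb R^d$ satisfy $|K\triangle Q|\le\tau|K|$ with $0<\tau<1/(4^de)$, then $Q$ lies in the dilate of $K$ about its centroid by $1+4(e\tau)^{1/d}$. This holds for every convex $K$, but it requires an IoU close to $1$. When $K$ is a box, Theorem 2 below gives the optimal bound at every IoU.

The closest result is Theorem 1 of [1], whose problem formulation we adopt. To our knowledge, no exact factor was known without alignment. Our tools are classical: the Brunn–Minkowski theorem, Minkowski's inequality for mixed areas [10], and a special case of Proschan's peakedness theorem [11].

## 3 Safe Post-Processing for Oriented Boxes

A *box* in $\mathbb R^d$ is a rectangular parallelepiped of positive volume, in any orientation. A box in $\mathbb R^3$ is *upright* if it has a vertical edge. A *convex body* is a compact convex set with nonempty interior. We write $|\cdot|$ for volume in the appropriate dimension and $r_+=\max(r,0)$. The variables $U_0,U_1,\dots$ are independent and uniform on $[0,1]$. As $\alpha=1$ is trivial, we fix $\alpha\in(0,1)$ and put
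$$\theta=\frac{\alpha}{1+\alpha},\qquad \delta=\frac{1-\alpha}{\alpha}.$$

**Definition 1.** For convex bodies $P,G$, let $\mathrm{IoU}(P,G)=|P\cap G|/|P\cup G|$.

By inclusion–exclusion,
$$\mathrm{IoU}(P,G)\ge\alpha\iff |P\cap G|\ge\theta\,(|P|+|G|).\tag{1}$$

**Definition 2.** The *$k$-expansion* $kP$ of a box $P$ is its dilate by the factor $k$ about its center.

A safe post-processor [1,2] replaces each prediction $P$ by $kP$, with the aim that $kP$ contains the ground truth $G$.

## 4 Deriving Coverage from the IoU without Alignment

### 4.1 Oriented Boxes in Two and Three Dimensions

**Question 1.** What is the smallest number $k_d(\alpha)$ such that all boxes $P,G\subset\mathbb R^d$ with $\mathrm{IoU}(P,G)\ge\alpha$ satisfy $G\subseteq k_d(\alpha)P$?

The aligned answer already fails for an object with the proportions of a car.

**Example 1.** Let $G$ be the rectangle with vertices $(0,0)$, $(16,-4)$, $(26,36)$, $(10,40)$. It has aspect ratio $2.5$ and is rotated by about $14^\circ$. Let $P=[10,19]\times[-4,40]$. Does the aligned factor for $\alpha=1/2$ suffice?

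*(Solution to Example 1)* We have $|G|=680$ and $|P|=396$. The vertical chords of $G$ have length $42.5$ for $10\le x\le16$, decreasing linearly to $0$ at $x=26$. Hence $|P\cap G|=363.375$ and $\mathrm{IoU}(P,G)=363.375/712.625>1/2$. However, $3P$ lies in $\{x\ge1\}$ and misses the vertex $(0,0)$. ∎

To describe the worst case, we normalize the pair. Suppose that the smallest $k$ with $G\subseteq kP$ is $1+2t$, where $t>0$. Then $G$ touches a facet of $(1+2t)P$. Invertible affine maps preserve the IoU and commute with expansions, so we may assume that
$$P=P_t:=[t,t+1]\times[0,1]^{d-1}$$
and that the minimum of the first coordinate on $G$ is $0$. We call this the *normal position*.

The *profile* $f(x)$ of $G$ is the $(d-1)$-volume of its section at first coordinate $x$. A box $G$ becomes a parallelepiped in normal position. Its *widths* $a_1,\dots,a_d$ are the absolute values of the first coordinates of its edge vectors. The function $f/|G|$ is the density of $\sum_i a_iU_i$.

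**Definition 3.** For $a>0$ and $\mathbf b\in[0,\infty)^{d-1}$, the *sheared box* $\Gamma(a;\mathbf b)$ is
$$\Gamma(a;\mathbf b)=\{(x,y): y\in[0,1]^{d-1},\ \mathbf b\cdot y\le x\le \mathbf b\cdot y+a\}.$$
It has volume $a$. A pair $(\Gamma,t)$ is *admissible* if $t>0$ and $\mathrm{IoU}(P_t,\Gamma)\ge\alpha$. Let $t_d$ be the supremum of $t$ over all admissible pairs in $\mathbb R^d$.

**Example 2.** Put
$$\omega=\sqrt{1+2\alpha},\qquad t^*=\frac{1-\alpha}{\omega-1},\qquad u=\frac{t^*}{\omega},\qquad b=(1+\alpha)u,\qquad a=b+\alpha.$$
What is the IoU of $P_{t^*}$ and the parallelogram $\Gamma(a;b)$?

*(Solution to Example 2)* Write $t=t^*$. We have $2b-t-u=(\omega-1)t=1-\alpha$. Hence $a+b=t+1+u$, and $u<t<b<a<t+1$. The parallelogram protrudes from $P_t$ in two triangles of total area $O=(t^2+u^2)/(2b)$. It leaves uncovered two triangles of total area $N=((b-t)^2+(b-u)^2)/(2b)$. Since $(1+\alpha)(t^2+u^2)=2b^2$, we obtain $N+\alpha O=2b-t-u=1-\alpha$. The IoU is therefore $(1-N)/(1+O)=\alpha$. ∎

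Note that $t^*=\delta(1+\omega)/2>\delta$, while the aligned factor is $1+2\delta$.

We need four lemmas. The first says that admissible pairs give lower bounds for true boxes, because a small rotation of a thin box becomes a shear after normalization. It is proved in Appendix A.1.

**Lemma 1.** *If $(\Gamma,t)$ is admissible and $1\le k<1+2t$, then there are boxes $P,G$ with $\mathrm{IoU}(P,G)>\alpha$ and $G\not\subseteq kP$. The rotation between their axes can be taken arbitrarily close to the identity.*

The second turns the IoU condition into a one-dimensional inequality.

**Lemma 2.** *Let $G$ be a convex body with profile $f$ and $\mathrm{IoU}(P_t,G)\ge\alpha$, and let $W=[t,t+1]$. For some $h\in(0,1]$, the function $g=\min(1,f/h)$ takes the value $1$ in $W$ and satisfies*
$$\int_W(1-g)+\alpha\int_{\mathbb R\setminus W}g\ \le\ 1-\alpha.\tag{2}$$

*Proof.* Take $h=\min(1,\max_W f)$. Then $g$ attains $1$ in $W$, $hg=\min(1,f)$ on $W$, and $hg\le f$ everywhere. By (1),
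$$h\int_Wg\ge|P_t\cap G|\ge\theta\Big(1+\int f\Big)\ge h\theta\Big(1+\int g\Big).$$
Multiplying by $(1+\alpha)/h$ and rearranging gives (2). ∎

The third lemma is the main step in three dimensions. Define
$$H_x(a,b,c)=\{(y,z)\in[0,b]\times[0,c]:\ x-a\le y+z\le x\}.$$
This is the section of $[0,a]\times[0,b]\times[0,c]$ at coordinate sum $x$, projected to the last two coordinates. The lemma bounds the part of this section that a parallelogram of *any* shape can cover. The bound is a section of another box, and that box is the same for all $x$. The proof is in Appendix A.2.

**Lemma 3.** *Let $a\ge b\ge c>0$ and $0<V\le bc$. Put*
$$c'=\min(c,\sqrt V),\qquad b'=V/c',\qquad a'=a+b+c-b'-c'.$$
*Then $0<a'V\le abc$. Moreover, for every $x$ and every parallelogram $K$ of area $V$,*
$$|K\cap H_x(a,b,c)|\le|H_x(a',b',c')|.$$

The last lemma optimizes over sheared boxes in $\mathbb R^3$; see Appendix A.3. Let $\varphi(r)=r_+^3-(r-1)_+^3$ and
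$$\Lambda(\alpha)=\max\Big\{1+4s-2q:\ s>0,\ q\le p\le s,\ \ \frac{\varphi(p)+\varphi(q)}{6s^2}+\theta(2+2s-p-q)\le1\Big\}.\tag{3}$$

**Lemma 4.** *The maximum in (3) exists and equals $1+2t_3$. It satisfies $\Lambda(\alpha)\le(1+\sqrt2)/\alpha$, and $\alpha\Lambda(\alpha)\to1+\sqrt2$ as $\alpha\to0$. For $\alpha\ge1/2$,*
$$\Lambda(\alpha)=1+\frac{2(1-\alpha)}{\alpha\,(1-z^2/w^2)},\tag{4}$$
*where $w=\sqrt{2\alpha/(1+\alpha)}$ and $z$ is the unique root of $3z^2-z^3=w^3$ in $(0,1)$.*

We can now answer Question 1 for $d=2,3$.

**Theorem 1.** *Let $\alpha\in(0,1)$.*

1. *For oriented rectangles, the minimum enlargement factor is*
$$k_2(\alpha)=\frac{1+(1-\alpha)\sqrt{1+2\alpha}}{\alpha}.$$
*This is also the minimum factor for pairs of upright boxes in $\mathbb R^3$.*
2. *For arbitrarily oriented boxes in $\mathbb R^3$, the minimum factor is $k_3(\alpha)=\Lambda(\alpha)$. In particular, it is given by (4) when $\alpha\ge1/2$.*

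*None of these factors decreases if the angle of rotation between the two boxes is bounded by a positive constant.*

*Proof.* We first obtain the lower bounds. We then treat trapezoidal profiles, which settles part 1, and finally reduce every remaining pair to a sheared box.

*Lower bounds.* The expression in part 1 equals $1+2t^*$. By Example 2 and Lemma 1, no smaller factor suffices in the plane. Taking products with a common vertical interval gives the same conclusion for upright boxes. Lemmas 1 and 4 give $k_3(\alpha)\ge\Lambda(\alpha)$. All these examples can be chosen with arbitrarily small rotations.

*Trapezoidal profiles.* Consider a pair with IoU at least $\alpha$ in normal position, and suppose that at most two widths of $G$ are nonzero. This always holds in the plane. It also holds for upright boxes: a facet normal of $P$ is horizontal or vertical, so it is orthogonal to an edge of $G$.

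The profile is then a symmetric trapezoid on an interval $[0,L]$. Hence the function from Lemma 2 has the form
$$g(x)=\min\big(1,\ x/b,\ (L-x)/b\big)\quad\text{on }[0,L]$$
for some $0\le b\le L/2$, where $b=0$ means $g=1$ on $[0,L]$. Its plateau $[b,L-b]$ meets $W$.

Put $u=L-t-1$ and split the integrals in (2) at a common point of $W$ and the plateau. Almost everywhere, $g(x)=\Pr(bU_0\le x)$ to the left of this point and $g(x)=\Pr(bU_0\le L-x)$ to the right. Thus (2) reads
$$C(t)+C(u)\le1-\alpha,\qquad C(r)=\int_0^1\max\{\alpha(r-bv),\ bv-r\}\,dv.$$
For $\lambda\in[0,1]$, use the first term of the maximum on $[0,\lambda]$ and the second on $[\lambda,1]$. This gives
$$C(r)\ge\big((1+\alpha)\lambda-1\big)r+\tfrac b2\big(1-(1+\alpha)\lambda^2\big).$$
We take $\lambda=\omega/(1+\alpha)$ for $r=t$ and $\lambda=1/(1+\alpha)$ for $r=u$, and obtain
$$C(t)\ge(\omega-1)t-\frac{\theta b}2,\qquad C(u)\ge\frac{\theta b}2.$$
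Adding these yields $(\omega-1)t\le1-\alpha$, that is, $t\le t^*$. This proves part 1.

*General boxes in $\mathbb R^3$.* Consider a pair with IoU at least $\alpha$ in normal position, and let $G$ have widths $a\ge b\ge c$. By Lemma 4 it suffices to prove $t\le t_3$. If $c=0$, then $t\le t^*\le t_3$, where the last inequality follows by multiplying Example 2 by $[0,1]$. So let $c>0$.

Suppose first that $r:=|G|/a\le1$. The profile of $G$ is $r$ times that of $\Gamma=\Gamma(a;b,c)$, and every section of $\Gamma$ lies in $[0,1]^2$. Therefore
$$r\,|P_t\cap\Gamma|=\int_Wf\ge|P_t\cap G|\ge\theta(1+ra)\ge r\theta(1+a),$$
so $(\Gamma,t)$ is admissible.

Suppose now that $|G|>a$. Choose affine coordinates $(z_1,z_2,z_3)$ in which $G=[0,a]\times[0,b]\times[0,c]$ and $x=z_1+z_2+z_3$. Passing from the normal position to the coordinates $(x,z_2,z_3)$ preserves $x$. It multiplies volumes, and hence section areas, by
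$$V=abc/|G|<bc.$$
The sections of $G$ become $H_x(a,b,c)$, and those of $P_t$ become parallelograms of area $V$.

Take $a',b',c'$ from Lemma 3 and let $\Gamma=\Gamma(a';b',c')$. Since $b'c'=V$, the profile of $\Gamma$ is $|H_x(a',b',c')|/V$. Integrating Lemma 3 over $x\in W$ gives $|P_t\cap G|\le|P_t\cap\Gamma|$. In addition, $|\Gamma|=a'\le abc/V=|G|$. By (1), the pair $(\Gamma,t)$ is admissible.

In both cases $t\le t_3$, which proves part 2. ∎

The aligned bound of [1] is the case $b=0$ of the trapezoid argument, in which $C(t)=\alpha t$ gives $t\le\delta$.

Part 1 can also be inverted. The function $k_2$ is decreasing, and $k_2(\alpha)=k$ implies $2\alpha^2-(k^2+3)\alpha+2k=0$. For $k>1$ this quadratic has exactly one root in $(0,1)$. Hence the factor $k$ guarantees coverage of oriented rectangles exactly when
$$\alpha\ge\tfrac14\Big(k^2+3-\sqrt{(k^2+3)^2-16k}\Big).$$

### 4.2 Convex Ground Truth in Every Dimension

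Lemma 2 does not require $G$ to be a box, which leads to a second exact result.

**Theorem 2.** *Let $d\ge2$ and $\alpha\in(0,1)$. The smallest $k$ such that $G\subseteq kP$ for every box $P$ and every convex body $G$ in $\mathbb R^d$ with $\mathrm{IoU}(P,G)\ge\alpha$ is*
$$k_d^{\mathrm{conv}}(\alpha)=1+\frac{2(1-\alpha)}{(1+\alpha)^{1/d}-1}.$$

*Proof.* Put the pair in normal position and take $g$ from Lemma 2. By the Brunn–Minkowski theorem, $f^{1/(d-1)}$ is concave on its support, and hence so is $g^{1/(d-1)}$. The support starts at $0$ and contains $t$ in its interior, so we can define $b\ge t$ by $g(t)=(t/b)^{d-1}$.

Concavity gives $g(x)\ge(x/b)^{d-1}$ for $0\le x\le t$, and the reverse inequality for $x\ge t$. As $g$ attains $1$ in $W$, we have $b\le t+1$. By (2) and the weighted arithmetic–geometric mean inequality,
$$\begin{aligned}
1-\alpha&\ge\alpha\int_0^t(x/b)^{d-1}dx+\int_t^b\big(1-(x/b)^{d-1}\big)dx\\
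&=\frac{d-1}{d}\,b+\frac1d\,\frac{(1+\alpha)t^d}{b^{d-1}}-t\ \ge\ \big((1+\alpha)^{1/d}-1\big)t.
\end{aligned}$$
This proves the upper bound.

For tightness, take $t=(1-\alpha)/((1+\alpha)^{1/d}-1)$ and $b=(1+\alpha)^{1/d}t=t+1-\alpha$. Let $G$ be the convex hull of the origin and $[b,t+1]\times[0,1]^{d-1}$. The two integrals above are then $|G\setminus P_t|$ and $|P_t\setminus G|$, and equality holds throughout. Thus $\mathrm{IoU}(P_t,G)=\alpha$, and covering the origin requires the factor $1+2t$. ∎

## 5 Combining the Enlargement with a Planner Buffer

The allocation argument of [1, Section 5] carries over to the new factors. Suppose that the planner moves each facet of the enlarged box outward by a distance $X$, and that every side of the prediction has length at most $\ell_{\max}$. Let $k$ be the applicable factor from Theorem 1 or 2. Then the post-processor may use
$$k_{\mathrm{res}}=\max\Big(1,\ k-\frac{2X}{\ell_{\max}}\Big).$$
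Indeed, a side of length $\ell\le\ell_{\max}$ ends up with length $k_{\mathrm{res}}\ell+2X\ge k\ell$, so the buffered box contains $kP$.

## 6 Evaluation

Table 1 evaluates the formulas at common thresholds. All entries are worst-case values; no detector data are involved.

**Table 1.** Minimum enlargement factors, rounded to three decimals.

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Aligned rectangles [1] | 3.000 | 2.333 | 1.857 | 1.500 | 1.222 |
| Oriented rectangles, upright 3D boxes | 3.414 | 2.655 | 2.093 | 1.653 | 1.297 |
| Freely rotated 3D boxes | 3.949 | 3.045 | 2.362 | 1.821 | 1.376 |
| Convex ground truth, 2D | 5.449 | 4.020 | 2.975 | 2.171 | 1.529 |
| Convex ground truth, 3D | 7.910 | 5.717 | 4.101 | 2.848 | 1.838 |

We make two observations.

1. Rotation remains relevant for accurate detectors. The planar margin $k_2-1$ is $(1+\sqrt{1+2\alpha})/2$ times the aligned margin, and this ratio increases to about $1.366$ as $\alpha\to1$.
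2. A post-processor with $k=3$ needs an IoU of $0.5$ for aligned rectangles, but an IoU of $3-\sqrt6\approx0.551$ for oriented ones.

## 7 Concluding Remarks

We determined the minimum enlargement that turns an IoU threshold into a coverage guarantee for oriented boxes in two and three dimensions, and for convex ground truth in every dimension. For boxes, the worst case is approached by thin boxes with a small relative rotation.

Three questions remain open here. (a) Our factors are uniform over all box shapes; what is the exact factor for a given aspect ratio of the prediction? (b) Does the maximum (3) have a simple closed form for all $\alpha<1/2$? (c) Lemma 1 gives $k_d(\alpha)\ge1+2t_d$ in every dimension; does equality hold for $d\ge4$?

## A Appendix

### A.1 Proof of Lemma 1

Let $\Gamma=\Gamma(a;\mathbf b)$. We first make the IoU inequality strict. For $y\in[0,1]^{d-1}$, let $\chi(y)$ be the length of $[\mathbf b\cdot y,\mathbf b\cdot y+a]\cap[t,t+1]$, and let $m=|\{\chi>0\}|$. We have $\chi\le(1+a)/2$. Equality requires $a=1$ and $\mathbf b\cdot y=t$, which holds only on a null set because $t>0$. Thus
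$$\theta(1+a)\le\int\chi<m(1+a)/2,$$
and so $m>2\theta$.

For $\eta\in(0,1)$, let $\Gamma_\eta$ be the body whose fiber over $y$ is
$$(1-\eta)[\mathbf b\cdot y,\mathbf b\cdot y+a]+\eta[t,t+1].$$
Then $\Gamma_\eta=(\eta t,0)+\Gamma(a';\mathbf b')$, with $a'=(1-\eta)a+\eta$ and $\mathbf b'=(1-\eta)\mathbf b$. Wherever $\chi>0$, the new fiber meets $[t,t+1]$ in length at least $(1-\eta)\chi+\eta$. Hence
$$|P_t\cap\Gamma_\eta|\ge(1-\eta)\theta(1+a)+\eta m>\theta(1+a').$$
So $\mathrm{IoU}(P_t,\Gamma_\eta)>\alpha$. Fix $\eta$ with $1+2(1-\eta)t>k$. Then the vertex $(\eta t,0)$ of $\Gamma_\eta$ lies outside $kP_t$.

Next we replace the shear by a rotation. Put
$$D_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1),\qquad A=\begin{pmatrix}0&\mathbf b'^{\mathsf T}\\-\mathbf b'&0\end{pmatrix}.$$
As $A$ is skew-symmetric, $e^{\varepsilon A}$ is a rotation, and it tends to the identity as $\varepsilon\to0$. The sets
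$$P=D_\varepsilon P_t,\qquad G=(\varepsilon\eta t,0)+e^{\varepsilon A}D_\varepsilon\big([0,a']\times[0,1]^{d-1}\big)$$
are boxes. Moreover,
$$D_\varepsilon^{-1}e^{\varepsilon A}D_\varepsilon=\exp\begin{pmatrix}0&\mathbf b'^{\mathsf T}\\-\varepsilon^2\mathbf b'&0\end{pmatrix}\longrightarrow\begin{pmatrix}1&\mathbf b'^{\mathsf T}\\0&\mathrm{Id}\end{pmatrix}.$$
The vertices of $D_\varepsilon^{-1}G$ therefore converge to those of $\Gamma_\eta$. For small $\varepsilon>0$ we obtain $\mathrm{IoU}(P,G)>\alpha$ and $G\not\subseteq kP$. ∎

### A.2 Proof of Lemma 3

The definitions give $c'\le c$, $b'\le b$ and $c'\le b'\le a\le a'$. Hence
$$\frac{abc}{V}=a\Big(1+\frac{b-b'}{b'}\Big)\Big(1+\frac{c-c'}{c'}\Big)\ge a+(b-b')+(c-c')=a',$$
which is the first assertion.

Write $H=H_x(a,b,c)$, $H'=H_x(a',b',c')$, $L=a+b+c$ and $\bar x=L-x$. Replacing $x$ by $\bar x$ reflects each of $H,H'$ in a point, and $|H|=0$ for $x\le0$. We may therefore assume $0<x\le\bar x$. Let $\Delta$ be the triangle with vertices $(0,0),(1,0),(0,1)$. Then
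$$H\subseteq x\Delta,\qquad H\subseteq(b,c)-\bar x\Delta,\qquad H\subseteq\mathbb R\times[0,c].\tag{5}$$
In this subsection, sums and scalar multiples of sets are taken pointwise.

*Case 1: $x\le b'$.* Here $H'=x\Delta\cap(\mathbb R\times[0,c'])$. Either $c'=c$, or $c'=b'\ge x$. In both situations (5) gives $H\subseteq H'$.

*Case 2: $x>b'$.* Put
$$\lambda=(b'+c'-x)_+,\qquad \mu=(b'+c'-\bar x)_+=(x-a')_+,\qquad\sigma=\lambda+\mu.$$
We have $\mu\le\lambda<c'$. Also $\sigma\le c'$, because $\mu>0$ implies $\sigma=b'+c'-a'$. The polygon $H'$ arises from $[0,b']\times[0,c']$ by removing two disjoint corner triangles with legs $\lambda$ and $\mu$. Thus
$$|H'|=V-\tfrac12(\lambda^2+\mu^2)>0.$$

For nonempty compact convex sets in the plane, let $\langle A,B\rangle=|A+B|-|A|-|B|$, which is twice the mixed area. It is symmetric, and in each argument it is translation invariant, monotone, and linear under nonnegative Minkowski combinations. It satisfies $\langle A,A\rangle=2|A|$ and Minkowski's inequality
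$$\langle A,B\rangle^2\ge4|A||B|;$$
see [10, Section 5.1 and Theorem 7.2.1].

Let $Q=K\cap H$, which we may assume nonempty. We construct a convex set $M$ with
$$\langle Q,M\rangle\le2|H'|\qquad\text{and}\qquad|M|\ge|H'|.\tag{6}$$
Minkowski's inequality then gives $4|Q||H'|\le4|H'|^2$, which proves the lemma.

Let $J=[0,1]\times\{0\}$ and put
$$\rho=b'/c'\ge1,\qquad\beta=1-\sigma/c'\ge0,\qquad\gamma=\sigma(\rho-1)\ge0.$$
Define
$$M=\lambda\Delta+\mu(-\Delta)+\beta K+\gamma J.$$

By (5) and $Q\subseteq K$,
$$\langle Q,\Delta\rangle\le x,\qquad\langle Q,-\Delta\rangle\le\bar x,\qquad\langle Q,K\rangle\le2V,\qquad\langle Q,J\rangle\le c.$$
If $\gamma>0$, then $b'>c'$ and so $c'=c$. Using $\lambda x=\lambda(b'+c'-\lambda)$ and $\mu\bar x=\mu(b'+c'-\mu)$, we get
$$\langle Q,M\rangle\le\sigma(b'+c')-\lambda^2-\mu^2+(2V-2\sigma b')+\sigma(b'-c')=2|H'|.$$
This is the first half of (6).

For the second half, let $u,v$ be the edge vectors of $K$. We have $\langle\Delta,-\Delta\rangle=2$ and $\langle\pm\Delta,J\rangle=1$. For the segment $[0,v]$,
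$$\langle\pm\Delta,[0,v]\rangle=\max(|v_1|,|v_2|,|v_1+v_2|),\qquad\langle J,[0,v]\rangle=|v_2|.$$
Introduce the norm $\|v\|=\max(|v_1|,|v_2|,|v_1+v_2|)+(\rho-1)|v_2|$. Expanding $|M|=\frac12\langle M,M\rangle$ gives
$$|M|=\tfrac12(\lambda^2+\mu^2)+2\lambda\mu+\sigma\gamma+\beta^2V+\beta\sigma(\|u\|+\|v\|).$$

The unit ball of this norm is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)/\rho$, $\pm(1,-1)/\rho$. Any two of these have determinant at most $1/\rho$ in absolute value. By bilinearity,
$$\|u\|\,\|v\|\ge\rho\,|\det(u,v)|=\rho V=b'^2,$$
and hence $\|u\|+\|v\|\ge2b'$. Since $V=\rho c'^2$ and $\beta c'+\sigma=c'$, we conclude that
$$|M|\ge\rho(\beta c'+\sigma)^2-\tfrac12(\lambda^2+\mu^2)=|H'|.\qquad∎$$

### A.3 Proof of Lemma 4

**Step 1: The two shear parameters may be taken equal.** The pair $(\Gamma(a;b,c),t)$ with $t>0$ is admissible exactly when
$$\Pr(t\le aU_0+bU_1+cU_2\le t+1)\ge\theta(1+1/a).\tag{7}$$
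Permuting $a,b,c$ preserves the left side, so we may assume $a\ge b\ge c$. Put
$$s=\frac{b+c}2,\qquad S=bU_1+cU_2-s,\qquad m=t+\frac12-s,\qquad\psi(r)=\Pr\big(|S-r|\le\tfrac12\big).$$
The function $\psi$ is even and nonincreasing in $|r|$, and the left side of (7) is $\mathbb E\,\psi(m-aU_0)$. If $m<0$, increase $t$ until $m=0$. If $m>a$, increase $a$ to $m$. Both operations preserve (7). We may thus assume $0\le m\le a$, and the left side of (7) becomes
$$\frac1{2a}\Big(\int_{-m}^{m}\psi+\int_{-(a-m)}^{a-m}\psi\Big).$$
Each integral is the expected length of the intersection of $[S-\frac12,S+\frac12]$ with a centered interval. This length is a nonincreasing function of $|S|$.

For fixed $s>0$, the variable $|S|$ is stochastically smallest when $b=c$. This case of [11] can be checked directly. The tail $\Pr(|S|>r)$ equals $1-2r/b$ for $0\le r\le(b-c)/2$, and $(s-r)^2/(bc)$ for $(b-c)/2<r\le s$. Both expressions are at least $(1-r/s)^2$, the tail for $b=c$. For the second, use $bc\le s^2$. For the first, compare the endpoint values and use convexity.

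It therefore suffices to consider $\Gamma(a;s,s)$ with $0\le s\le a$. Admissibility implies $\alpha\le a\le1/\alpha$ and $t\le a+2s$. Also $t_3\ge t^*>\delta$, by Example 2 multiplied by $[0,1]$. By compactness, $t=t_3$ is attained at such a triple $(a,s,t)$, which we now fix. We have $s>0$, since $s=0$ would give $\alpha\le1/(1+t)$, that is, $t\le\delta$.

**Step 2: Proof of $\Lambda(\alpha)=1+2t_3$.** Let $\Phi_s$ be the distribution function of $U_0+s(U_1+U_2)$. Its density is continuous, unimodal, and symmetric about $s+\frac12$. For $r\le s$ we have $\Phi_s(r)=\varphi(r)/(6s^2)$. Put
$$p=t+1-a,\qquad q=2s-t,\qquad\text{so that}\qquad a=1+2s-p-q.$$
Integrating the profile gives
$$|P_t\cap\Gamma(a;s,s)|=\Phi_s(t+1)-\Phi_s(p)=1-\Phi_s(q)-\Phi_s(p).$$
Admissibility thus means
$$D:=1-\Phi_s(p)-\Phi_s(q)-\theta(2+2s-p-q)\ge0.$$
Every triple allowed in (3) has $a\ge1$, $t=2s-q>0$ and $D\ge0$. Its objective value $1+2t$ is therefore at most $1+2t_3$. It remains to show that our maximizer satisfies $q\le p\le s$.

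Exchanging $p$ and $q$ preserves $a$ and $D$, so the maximality of $t$ gives $q\le p$. At $t=t_3$, no positive values of $a,s$ give $D>0$, since $t$ could then be increased. Hence our pair $(a,s)$ maximizes $D$ at this $t$, and $D=0$. Differentiating in $a$ gives $\Phi_s'(p)=\theta$.

If $s\le1$, then $\Phi_s'(s)=\frac12>\theta$. If $s>1$, then
$$\Phi_s'(s)=\frac{2s-1}{2s^2}>\frac1{1+s}\ge\frac1{1+a}\ge\theta.$$
So $p\ne s$. If $p>s$, unimodality gives $\Phi_s'\ge\theta$ on $[s,p]$, strictly near $s$. Lowering $p$ to $s$ by increasing $a$ would then increase $D$, which is impossible. Therefore $q\le p<s$, and $\Lambda(\alpha)=1+2t_3$.

Since $1/\theta=2+\delta$, the equations $\partial_aD=\partial_sD=D=0$ at fixed $t$ now read
$$\varphi'(p)=6\theta s^2,\qquad s\varphi'(q)=\varphi(p)+\varphi(q),\qquad\delta=2s-p-q+\frac{\varphi(p)+\varphi(q)}{\varphi'(p)}.\tag{8}$$
The first two imply $p,q>0$.

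**Step 3: Proof of (4).** Let $\alpha\ge1/2$, so that $\delta\le1$ and $p<s\le a\le2$. We claim that $p\le1$. Suppose instead that $p>1$, so that $\varphi(p)=3p^2-3p+1$.

The function $r\mapsto s\varphi'(r)-\varphi(r)$ is nondecreasing on $[0,s]$, and by (8) it equals $\varphi(p)$ at $r=q$. Its value at $r=2p/3$ is at least
$$p\,\varphi'(2p/3)-\varphi(2p/3)=\begin{cases}28p^3/27,&1<p\le3/2,\\ 8p^2/3-p-1,&3/2\le p\le2.\end{cases}$$
In both ranges this exceeds $\varphi(p)$, so $q<2p/3$.

Moreover, $3\varphi(p)-p\varphi'(p)=3(p-1)^2\ge0$. The last equation of (8) therefore yields $\delta>2s-4p/3$. As $s>p$ and $\delta\le1$, this forces $p<3/2$. The first equation of (8) gives $s^2=(2+\delta)(p-\frac12)$, and so
$$\delta>2\sqrt{(2+\delta)(p-\tfrac12)}-\frac{4p}3\ge\sqrt{4+2\delta}-\frac43.$$
The second inequality holds because the middle expression has derivative at least $\sqrt2-\frac43>0$ for $p\in[1,\frac32]$. Adding $\frac43$ and squaring gives $\delta^2+2\delta/3>20/9$, which contradicts $\delta\le1$.

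Thus $0<q\le p\le1$, and $\varphi(r)=r^3$ on this range. The first equation of (8) gives $p=ws$. With $z=q/s\in(0,1)$, the second gives $3z^2-z^3=w^3$. This determines $z$, as the left side increases on $(0,1)$. Using $t=s(2-z)$, the third becomes
$$\delta=t+s\,\frac{z^2-w^3}{w^2}=t\Big(1-\frac{z^2}{w^2}\Big),$$
which is (4).

**Step 4: The bound for all $\alpha$ and the limit.** Let $\kappa=1+\sqrt2$ and $v_0=1-1/\sqrt2$. At the maximizer, put $u=(p-\frac12)/s$ and $v=(q-\frac12)/s$. Then $\Lambda(\alpha)=2s(2-v)$ and $a=s(2-u-v)$. We have $v\le u<1$, and $a\ge s$ gives $u+v\le1$.

By Jensen's inequality, $\varphi(r)=\int_{r-1}^r3y_+^2\,dy\ge3(r-\frac12)_+^2$. Hence
$$\alpha a\le|P_t\cap\Gamma|\le1-\tfrac12(u_+^2+v_+^2),\qquad\text{and so}\qquad\alpha\Lambda(\alpha)\le\frac{(2-v)(2-u_+^2-v_+^2)}{2-u-v}.$$
If $u\le0$, the last fraction is at most $2$. If $v<0<u$, it increases when $v$ is replaced by $0$. It thus suffices to show, for $u,v\ge0$ with $u+v\le1$, that
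$$R(u,v):=(2-v)u^2-\kappa u+(2-v)(\kappa-2+v^2)\ge0.$$

- For $v\le v_0$, the function $(2-v)^2(\kappa-2+v^2)$ has derivative $-2(2-v)(\kappa-2-2v+2v^2)\le0$ and equals $\kappa^2/4$ at $v_0$. So $R$, as a quadratic in $u$, has nonpositive discriminant.
- For $v\ge v_0$, we have $\partial_uR\le2(2-v)(1-v)-\kappa\le0$. So $R(u,v)\ge R(1-v,v)=\kappa-(2+3v-6v^2+2v^3)$. The cubic in parentheses equals $\kappa$ at $v_0$ and decreases on $[v_0,1]$.

This proves $\Lambda(\alpha)\le\kappa/\alpha$.

Finally, for small $\alpha$ take $s=1/(\sqrt2\,\theta)-2$, $p=s/\sqrt2$ and $q=v_0s$. Since $\varphi(r)\le3r^2$, the left side of the constraint in (3) is at most $\frac12(\frac12+v_0^2)+1/\sqrt2=1$. The objective value is $1+\sqrt2\,\kappa s$, and $\alpha$ times this value tends to $\kappa$ as $\alpha\to0$. ∎
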